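\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\title{A Short Proof of the Utility Guarantee for Bayesian Optimization via Localized Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localized online conformal prediction-based Bayesian optimization (LOCBO) recalibrates a possibly misspecified Gaussian process from noisy observations. Kim et al.\ proved that its acquisition value, suitably rescaled, is a lower bound on the true utility for a guaranteed expected fraction of the queries. Their proof rests on a coverage theorem established by reproducing kernel Hilbert space methods. We give a self-contained proof that consists of one induction, one summation by parts, and one inclusion of events. The main step is a change of variables showing that the constant part of the calibration threshold stays bounded. The proof keeps the original finite-horizon constant and removes an additive error term that did not vanish with the horizon. It also gives a version of the guarantee that needs no conservativeness assumption on the posterior.
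\end{abstract}

\section{Introduction}

\subsection{Motivation}
\emph{Bayesian optimization} (BO) chooses where to evaluate an unknown function by maximizing an expected utility under a \emph{Gaussian process} (GP) model. If the model is wrong, this expectation may say little about the utility that a query delivers. The LOCBO algorithm of Kim, Zecchin, Park, Kang, and Simeone \cite{kim} restores a link between the two by means of online \emph{conformal prediction} (CP) with an input-dependent threshold.

Their main result \cite[Theorem 1]{kim} concerns the event that the true utility falls below a rescaled acquisition value. It bounds the probability of this event, averaged over $T$ rounds, by
\begin{equation}\label{eq:old}
\frac{1}{b_\xi}\left(\alpha+\frac{\beta}{\sqrt T}+\kappa\right).
\end{equation}
Here $\alpha$ is the target miscoverage, $b_\xi$ measures the balance of the noise, $\beta$ is an explicit constant, and $\kappa$ bounds the localization kernel. The purpose of this paper is to prove this result from first principles by a shorter argument, which also shows that the last term in \eqref{eq:old} can be dropped.

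\subsection{State of the Art}
To our knowledge, the only existing proof of \eqref{eq:old} is the one in \cite{kim}. It has three stages. Coverage of the noisy observations is imported from Zecchin and Simeone \cite[Theorem 2]{larc}. It is then transferred to the objective through a result of Guille-Escuret and Ndiaye \cite[Proposition 2.3]{guille}. Finally, a chain of integral inequalities turns coverage into a statement about utility, in the spirit of the Markov-type bound of Deshpande, Marx, and Kuleshov \cite{deshpande}. Most of the work lies in the first stage. There one bounds the norm of the kernel part of the threshold in a reproducing kernel Hilbert space (RKHS), deduces a bound on its variation across inputs, confines the entire threshold function to an interval, and estimates the resulting error terms.

For a \emph{scalar} threshold, a much simpler analysis is available. Gibbs and Cand\`es \cite{gibbs} observed that the threshold stays bounded and that its increments telescope. Angelopoulos, Barber, and Bates \cite{decay} handled decaying learning rates by summation by parts, and \cite{geq} extends this line of reasoning to general losses. A bounded correction to the threshold can be absorbed into the score, as in conformal PID control \cite{pid}. For LOCBO, this device gives a vanishing coverage error, but it does not recover \eqref{eq:old}: its constant contains $\kappa$ where $\beta$ contains $\sqrt{\rho\kappa D}$, with $\rho$ the Lipschitz constant of the kernel and $D$ the radius of the domain. The latter quantity can be arbitrarily smaller.

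Recent guarantees for localized online CP concern other algorithms. Lai and Raskutti \cite{lai} adapt a scalar level applied to locally weighted scores. Xu, Lu, and Giannakis \cite{xu} obtain an $O(T^{-1/2})$ coverage error for a kernel update with a constant learning rate and no regularization. Neither setting includes the update used by LOCBO.

\subsection{Main Contributions}
Table \ref{tab:comparison} compares our analysis with that of \cite{kim}. The contributions are the following.

\noindent $\bullet$ We introduce a change of variables under which the scalar argument of \cite{gibbs,decay} applies to localized online CP and yields exactly the constant $\beta$ (Lemma \ref{lem:coverage}). This is the new ingredient. It replaces the RKHS analysis, and it does not require the kernel to be positive definite.

\noindent $\bullet$ We deduce \cite[Theorem 1]{kim} without the additive term $\kappa$ (Theorem \ref{th:main}). The sign argument of \cite{guille} and the Markov-type argument of \cite{deshpande,kim} are merged into one inclusion of events, so that no intermediate coverage result for the objective is needed.

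\noindent $\bullet$ We show that the posterior conservativeness constant assumed in \cite{kim} can be replaced by a positive quantity computed at each round. This is useful because, for a GP with positive noise variance, no such constant works for all real observations.

\begin{table}[t]
\centering
\caption{The two proofs of the utility guarantee.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Proof & Imported results & Control of the threshold & Average failure probability\\
\midrule
Kim et al.\ \cite{kim} & \cite[Theorem 2]{larc}, \cite[Proposition 2.3]{guille} & RKHS estimates & $\le(\alpha+\beta/\sqrt T+\kappa)/b_\xi$\\
This paper & none & one induction & $\le(\alpha+\beta/\sqrt T)/b_\xi$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:problem} fixes the setting, and Section \ref{sec:prior} recalls LOCBO. Section \ref{sec:main} explains the argument and states the results, and Section \ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

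\section{Problem Definition}\label{sec:problem}
An unknown function $f$ is to be maximized over a set $\mathcal X\subset\mathbb R^d$ whose points satisfy $\|\x\|\le D$. At round $t$, the optimizer chooses $\x_t\in\mathcal X$ from the data $\mathcal D_{t-1}=\{(\x_\tau,y_\tau)\}_{\tau<t}$ and observes
\begin{equation}
y_t=f(\x_t)+\xi_t .
\end{equation}
Each input $\x$ has its own noise variable $\xi(\x)$, which need not be Gaussian. The noise is drawn afresh at each round: given $(\mathcal D_{t-1},\x_t)$, the variable $\xi_t$ has the law of $\xi(\x_t)$. We write $\Pr$ and $\mathbb E$ for probability and expectation over this noise.

\subsection{Gaussian Process}
The optimizer models $f$ as a GP and the noise as $\mathcal N(0,\sigma^2)$. Let $\mu_t(\x)$ and $v_t(\x)>0$ be the posterior mean and variance of $f(\x)$ given $\mathcal D_{t-1}$. We omit the argument $\x$ when it is clear. The model predicts the next observation at $\x$ by the law $\mathcal N(\mu_t,v_t+\sigma^2)$. By Gaussian conditioning, the posterior of $f(\x)$ given $\mathcal D_{t-1}\cup\{(\x,y)\}$ is the law of
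\begin{equation}\label{eq:posterior}
F_t(y)=\mu_t+r_t(y-\mu_t)+\sigma\sqrt{r_t}\,Z,\qquad r_t=\frac{v_t}{v_t+\sigma^2},
\end{equation}
where $Z$ is standard normal. Note that $F_t(y)$ increases with $y$. We write $\mathsf P$ and $\mathsf E$ for probability and expectation over such auxiliary model variables, with the data held fixed, and we set $Q(z)=\mathsf P[Z>z]$.

\subsection{Bayesian Optimization}
A \emph{utility function} $u(\x,z,\mathcal D_{t-1})$ specifies the value of querying $\x$ if $f(\x)$ turns out to equal $z$. Averaging over a posterior for $z$ gives an \emph{acquisition function}, and BO queries one of its maximizers.

\section{Prior Art: Bayesian Optimization with Localized Online Conformal Prediction}\label{sec:prior}
This section describes the algorithm of \cite{kim}, whose threshold update comes from \cite{larc}.

\subsection{Localized Online CP}
Given a threshold function $\lambda_t(\x)=c_t+g_t(\x)$, LOCBO forms the prediction set
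\begin{equation}\label{eq:set}
\Gamma_t(\x)=\{y: s_t(\x,y)\ge\lambda_t(\x)\},\qquad
s_t(\x,y)=2Q\left(\frac{|y-\mu_t|}{\sqrt{v_t+\sigma^2}}\right)\in(0,1].
\end{equation}
Let $e_t=\mathbf 1\{y_t\notin\Gamma_t(\x_t)\}$ indicate a coverage error. For a target $\alpha\in[0,1]$, a kernel $k_g$, and a regularization parameter $\lambda>0$, the threshold evolves as
\begin{subequations}\label{eq:update}
\begin{align}
c_{t+1}&=c_t+\eta_t(\alpha-e_t),\label{eq:c}\\
g_{t+1}(\x)&=(1-\lambda\eta_t)g_t(\x)+\eta_t(\alpha-e_t)k_g(\x_t,\x),
\end{align}
\end{subequations}
with learning rates $\eta_t=\eta_1/\sqrt t$, where $0<\eta_1<1/\lambda$. We start from $g_1=0$ and any $c_1\in[0,1]$, which includes the initialization $c_1=0$ of \cite{larc}.

\subsection{Calibrated Likelihood and Denoising}\label{sec:denoise}
When $0<\lambda_t(\x)<1$, the set \eqref{eq:set} is an interval centered at $\mu_t$ with left endpoint
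\begin{equation}\label{eq:L}
L_t=\mu_t-Q^{-1}\big(\lambda_t(\x)/2\big)\sqrt{v_t+\sigma^2}.
\end{equation}
The \emph{calibrated likelihood} spreads mass $1-\alpha$ uniformly on this interval. Outside the interval, it equals the density of $\mathcal N(\mu_t,v_t+\sigma^2)$ multiplied by $\alpha/\lambda_t(\x)$, so each tail has mass $\alpha/2$. Let $Y$ follow this law, independently of $Z$. The \emph{calibrated posterior} is the law of $F_t(Y)$, and LOCBO selects $\x_t$ by maximizing
\begin{equation}\label{eq:acq}
a_t(\x)=\mathsf E\big[u(\x,F_t(Y),\mathcal D_{t-1})\big].
\end{equation}

The density in \cite{kim} is undefined when $\lambda_t(\x)\notin(0,1)$, and we extend \eqref{eq:acq} by its limits at the two ends. For $\lambda_t(\x)\ge1$, we compute it with threshold $1$, so that the uniform part becomes a point mass at $\mu_t$. As $\lambda_t(\x)\downarrow0$, the law of $F_t(Y)$ escapes in equal halves to $\pm\infty$. For the monotone utilities considered below, we therefore set
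\begin{equation}\label{eq:boundary}
a_t(\x)=\tfrac12\inf_z u(\x,z,\mathcal D_{t-1})+\tfrac12\sup_z u(\x,z,\mathcal D_{t-1})\qquad\text{if }\lambda_t(\x)\le0 .
\end{equation}
The value $-\infty$ is allowed. These conventions change nothing where the formulas of \cite{kim} are defined, and they leave \eqref{eq:set} and \eqref{eq:update} untouched.

\section{An Elementary Analysis of LOCBO}\label{sec:main}

\subsection{Overview}
The argument has a deterministic part and a probabilistic part. By \eqref{eq:c}, the scalar $c_t$ keeps a weighted account of the coverage errors, so long-run coverage follows once $c_t$ is bounded. The obstacle is that $g_t$ might cancel a large value of $c_t$. To exclude this, let $k_0$ be the diagonal value of the kernel and write
\begin{equation}\label{eq:split}
\lambda_t(\x)=(1+k_0)c_t+h_t(\x),\qquad h_t(\x)=g_t(\x)-k_0c_t .
\end{equation}
The remainder $h_t$ turns out to be a moving average of past values of $-k_0c_t$, up to a perturbation set by the variation of the kernel. Since $1+k_0>k_0$, it cannot cancel the first term in \eqref{eq:split} when $|c_t|$ is large and close to its record. The feedback then moves $c_t$ back toward zero.

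For the probabilistic part, we show that a round which violates the utility bound incurs a coverage error whenever its noise is nonpositive. A violation is determined before the noise is drawn, so violations can be charged directly to coverage errors.

\subsection{Theoretical Guarantees}
The assumptions are numbered as in \cite{kim}. The first one is weaker than its counterpart there, since we need neither positive definiteness nor decay at infinity.

\begin{assumption}[Kernel]\label{as:kernel}
We have $k_g(\x,\x')=\tilde k(\|\x-\x'\|)$ for a $\rho$-Lipschitz function $\tilde k$ with values in $[0,\kappa]$.
\end{assumption}

\begin{lemma}[Long-run coverage]\label{lem:coverage}
Under Assumption \ref{as:kernel}, for every sequence of queries and observations and every $T\ge1$,
\begin{equation}\label{eq:coverage}
\left|\frac1T\sum_{t=1}^Te_t-\alpha\right|\le\frac{\beta}{\sqrt T},\qquad\text{where}\quad
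\beta=\frac2{\eta_1}+\frac{4\sqrt{\rho\kappa D}}{\eta_1\lambda}+2(2\kappa+1).
\end{equation}
\end{lemma}

The constant $\beta$ is the one in \cite[Lemma 1]{kim}, whose bound has an additional term $\kappa$. Thus the error rate converges to $\alpha$ itself, at any level of localization. The remaining assumptions concern the noise, the utility, and the posterior.

\begin{assumption}[Noise]\label{as:noise}
The constant $b_\xi=\inf_{\x\in\mathcal X}\min\{\Pr[\xi(\x)\ge0],\Pr[\xi(\x)\le0]\}$ is positive.
\end{assumption}

\begin{assumption}[Utility]\label{as:utility}
The function $u(\x,z,\mathcal D)$ is nondecreasing in $z$ and bounded above by a constant $C$. As in \cite[Theorem 1]{kim}, we normalize $C=0$ by subtracting $C$ from $u$.
\end{assumption}

\begin{assumption}[Posterior conservativeness]\label{as:posterior}
There is an $\epsilon\in(0,1]$ such that $\mathsf P[F_t(y)\le y]\ge\epsilon$ for all data $\mathcal D_{t-1}$ and all pairs $(\x,y)$.
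\end{assumption}

Only one value of $y$ per round enters our proof. With all quantities evaluated at $\x_t$, define
\begin{equation}\label{eq:eps}
\epsilon_t=\mathsf P[F_t(L_t)\le L_t]\quad\text{if }0<\lambda_t(\x_t)\le1,\qquad\text{and}\qquad \epsilon_t=1\quad\text{otherwise}.
\end{equation}

\begin{theorem}[Utility guarantee]\label{th:main}
Under Assumptions \ref{as:kernel}--\ref{as:utility}, for every $\alpha\in[0,1]$ and $T\ge1$, the queries of LOCBO satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\Pr\left[u(\x_t,f(\x_t),\mathcal D_{t-1})\ge\frac{2a_t(\x_t)}{\alpha\epsilon_t}\right]\ge1-\frac1{b_\xi}\left(\alpha+\frac\beta{\sqrt T}\right).
\end{equation}
If Assumption \ref{as:posterior} also holds, then \eqref{eq:main} holds with $\epsilon$ in place of $\epsilon_t$. For $\alpha=0$, the inequality in brackets is read with its denominator cleared.
\end{theorem}

Since $\kappa\ge0$, the second assertion implies \cite[Theorem 1]{kim}, whose right-hand side is one minus \eqref{eq:old}. That right-hand side is negative at every horizon if $\kappa\ge1$, whereas the one in \eqref{eq:main} tends to $1-\alpha/b_\xi$ for every $\kappa$.

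The first assertion ensures that the result has content for the usual noisy GP model. For $\sigma>0$, equation \eqref{eq:posterior} gives
\begin{equation}
\mathsf P[F_t(y)\le y]=Q\left(\frac{\sigma(\mu_t-y)}{\sqrt{v_t(v_t+\sigma^2)}}\right),
\end{equation}
which tends to zero as $y\to-\infty$. Hence Assumption \ref{as:posterior} cannot then hold over all real $y$. In contrast, the value at $y=L_t$ is $\epsilon_t=Q\big(\sigma Q^{-1}(\lambda_t(\x_t)/2)/\sqrt{v_t}\big)$. It is positive and known before $y_t$ is observed, although it can be small when $v_t\ll\sigma^2$.

\section{Conclusion}\label{sec:conclusion}
The utility guarantee of LOCBO follows from two elementary facts: the constant part of the threshold stays bounded, and a violation of the utility bound causes a coverage error with conditional probability at least $b_\xi$. Arguing in this way removes both the RKHS analysis and the non-vanishing error term. The proof never uses that $\x_t$ maximizes the acquisition function, so it also covers approximate maximization.

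Two questions remain for future work. The constant $\beta$ is large under weak regularization, so sharper bounds are needed at the short horizons typical of BO. It would also be useful to design a denoising step for which $\epsilon_t$ stays bounded away from zero.

\appendix

\subsection{Proof of Lemma \ref{lem:coverage}}
Set $k_0=\tilde k(0)\in[0,\kappa]$, $\omega=2\sqrt{\rho\kappa D}$, and
\[
M=\frac{\eta_1\beta}{2}=1+\frac\omega\lambda+(1+2\kappa)\eta_1 .
\]
Assumption \ref{as:kernel} gives $|k_g(\x,\x')-k_0|\le\min\{\kappa,2\rho D\}\le\omega$ for all $\x,\x'\in\mathcal X$. With $h_t=g_t-k_0c_t$, we show by induction that
\begin{equation}\label{eq:invariant}
|c_t|\le M\qquad\text{and}\qquad|h_t(\x)|\le k_0M+\frac\omega\lambda\quad\text{for all }\x\in\mathcal X .
\end{equation}
Both bounds hold at $t=1$. Suppose that they hold at $t$. By \eqref{eq:update},
\[
h_{t+1}(\x)=(1-\lambda\eta_t)\,h_t(\x)+\lambda\eta_t\left(-k_0c_t+(\alpha-e_t)\frac{k_g(\x_t,\x)-k_0}{\lambda}\right).
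\]
This is a convex combination of two numbers of modulus at most $k_0M+\omega/\lambda$, so the second bound persists.

The first bound persists if $|c_t|\le M-\eta_1$, because $|c_{t+1}-c_t|\le\eta_1$. Otherwise,
\[
(1+k_0)|c_t|-|h_t(\x_t)|>M-(1+k_0)\eta_1-\frac\omega\lambda\ge1,
\]
so by \eqref{eq:split} the threshold $\lambda_t(\x_t)$ has the sign of $c_t$ and modulus greater than $1$. As scores lie in $(0,1]$, this forces $e_t=1$ if $c_t>0$, and $e_t=0$ if $c_t<0$. In either case $c_t(c_{t+1}-c_t)\le0$, whence $|c_{t+1}|\le\max\{|c_t|,\eta_1\}\le M$. This proves \eqref{eq:invariant}.

Finally, \eqref{eq:c} and summation by parts give
\[
\eta_1\sum_{t=1}^T(e_t-\alpha)=\sum_{t=1}^T\sqrt t\,(c_t-c_{t+1})=\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)(c_t-c_{T+1}).
\]
The last sum has modulus at most $2M\sqrt T=\eta_1\beta\sqrt T$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}
Write $u_t(z)=u(\x_t,z,\mathcal D_{t-1})\le0$. We claim that
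\begin{equation}\label{eq:claim}
e_t=0\ \text{ and }\ \xi_t\le0\quad\Longrightarrow\quad a_t(\x_t)\le\frac{\alpha\epsilon_t}2\,u_t(f(\x_t)).
\end{equation}
Indeed, $e_t=0$ requires $\lambda_t(\x_t)\le1$. If $\lambda_t(\x_t)\le0$, then \eqref{eq:boundary} gives $a_t(\x_t)\le u_t(f(\x_t))/2$, which suffices. Otherwise, $L_t\le y_t\le f(\x_t)$. The model events $\{Y\le L_t\}$ and $\{F_t(L_t)\le L_t\}$ are independent and have probabilities at least $\alpha/2$ and $\epsilon_t$. On their intersection,
\[
F_t(Y)\le F_t(L_t)\le L_t\le f(\x_t).
\]
Thus $u_t(F_t(Y))$ is at most $u_t(f(\x_t))$ with probability at least $\alpha\epsilon_t/2$, and it is always nonpositive. Taking its expectation proves \eqref{eq:claim}.

Let $B_t$ be the event that the inequality on the right of \eqref{eq:claim} fails. It is determined by $(\mathcal D_{t-1},\x_t)$, and \eqref{eq:claim} says that $B_t\cap\{\xi_t\le0\}\subseteq\{e_t=1\}$. By Assumption \ref{as:noise} and Lemma \ref{lem:coverage},
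\[
b_\xi\sum_{t=1}^T\Pr[B_t]\le\sum_{t=1}^T\Pr\big[B_t\cap\{\xi_t\le0\}\big]\le\mathbb E\sum_{t=1}^Te_t\le\alpha T+\beta\sqrt T,
\]
which is \eqref{eq:main}. Under Assumption \ref{as:posterior} we have $\epsilon\le\epsilon_t$. Since $u_t\le0$, implication \eqref{eq:claim} then holds with $\epsilon$ in place of $\epsilon_t$, and hence so does \eqref{eq:main}. \hfill$\square$

\end{document}
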